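\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Distributed Constrained Optimization with Delayed Subgradients over Time-Varying Networks at the Data Rate of a Single Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a non-smooth constrained convex problem in $\mathbb{R}^n$ shared by $N$ agents. Subgradients arrive with delay $\tau$, and each agent broadcasts $b$ bits per round, where $b$ may be as small as a constant times $\log(nN)$. The communication graph changes in an unknown way, subject only to $B$-connectivity and a degree bound $\Delta$. A vector needs about $k=\lceil n/b\rceil$ rounds to cross one link. Known averaging methods for such networks multiply $k$ by a factor between $N$ and $N^2$. We show that this factor can be removed. A local randomized protocol gives every agent the exact sum of all quantized vectors in
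\[
W=\tO\big(B\Delta\,(k+N^{4/3}k^{1/3})\big)
\]
rounds. A mirror descent algorithm with adaptive quantization built on it has error $O(\sqrt{(\tau+1)/T}+W/T)$ after $T$ rounds. For bounded degree and $k\geq N^2$, the value of $W$ is optimal up to logarithms: the whole changing network is as fast as two agents joined by one link. For scalars, the protocol lowers the quadratic time of consensus on time-varying graphs to $\tO(N^{4/3})$.

\textbf{Keywords:} Distributed Optimization, Time-Varying Network, Limited Data Rate, Mirror Descent, Adaptive Quantization, Delayed Subgradients.
\end{abstract}

\section{Introduction}

In distributed optimization, a group of agents minimizes the average of private functions by exchanging messages with neighbors \cite{NO}. In mobile and wireless systems three difficulties occur together: links appear and disappear, each link carries few bits, and subgradients take time to compute.

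Several works address these difficulties. In \cite{Li}, the authors analyze distributed mirror descent with delayed gradients. In \cite{Doan}, the authors obtain exact convergence on a fixed graph by shrinking the range of the quantizer. Liu, Yu and Ho \cite{LYH} combine mirror descent, adaptive quantization and delays on a time-varying network, and prove the rate $O(1/\sqrt T)$. Their agents send a whole vector in each round, and their constant grows polynomially in the number $N$ of agents. Their model raises a basic question: how much of the data rate of its links can a time-varying network actually use?

Suppose that a vector has to be cut into $k$ messages. In \cite{NOOT}, the authors show that quantized averaging on a $B$-connected network takes $\tO(N^2B)$ steps when the weights are bounded below. This means $\tO(N^2Bk)$ rounds. The factor $N^2$ is necessary for memoryless iterations \cite{OT}, and the linear-time method of \cite{Ol} needs a fixed graph. In \cite{Kovalev}, the authors prove that non-smooth optimization over time-varying networks takes $\Theta(\chi/\epsilon)$ exchanges of real vectors, where $\chi$ is the condition number of the network. This again multiplies $k$ by a network factor. The same product appears in recent bounds for compressed communication \cite{Yang}.

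On a fixed graph the product is avoidable. One pipelines the coordinates along a spanning tree and needs $O(N+k)$ rounds; see \cite{Tyurin} for optimization under bandwidth constraints on fixed graphs. A changing graph destroys any such pipeline, and this obstacle is well known in distributed computing. In \cite{KLO}, the authors count and exchange short tokens in $O(N^2)$ rounds. In \cite{HK}, the authors speed up the exchange by network coding. Their gain is logarithmic for messages of logarithmic size, and delivering all inputs to all agents takes order $Nk$ rounds in any case. In \cite{Dutta}, the authors obtain near-linear schedules when the future graphs are known. In \cite{Aug}, the authors obtain subquadratic time with a central scheduler, or under an additional assumption on the paths of the network.

This paper makes three contributions.

(i) We give a local protocol that computes the exact sum of the agents' quantized vectors in $W=\tO(B\Delta(k+N^{4/3}k^{1/3}))$ rounds on every $B$-connected sequence of graphs of degree at most $\Delta$ (Theorem \ref{thm:sum}). To the best of our knowledge, it is the first summation protocol for such networks whose throughput depends on $N$ only through logarithms. For bounded degree it is also the first that improves on $N^2$ by a power of $N$ with messages of logarithmic size.

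(ii) We build on it a mirror descent algorithm with adaptive quantization and delayed subgradients. Its error is $O(\sqrt{(\tau+1)/T}+W/T)$ (Theorem \ref{thm:opt}). Thus the network and the data rate are absent from the $1/\sqrt T$ term, and in high dimension the network size is absent from the $1/T$ term as well, up to logarithms.

(iii) We show that, for bounded degree and $k\geq N^2$, both $W$ and the time to reach a fixed accuracy are optimal up to logarithms among all algorithms (Theorem \ref{thm:low} and Corollary \ref{cor:opt}). For $k<N^2$ a gap remains.

The protocol uses several known ideas. Moving packets from high buffers to low ones goes back to backpressure routing \cite{TE,AL} and to the slide protocol \cite{Slide}, which also uses erasure codes. Random relays and the doubling of a random set of informed agents appear in the offline schedules of \cite{Dutta}. The optimization step is communication sliding \cite{LLZ}, written here with a quantizer and a delay. The new part is a local transfer rule and its analysis. They show that a random hierarchy of agents can merge and spread data in parallel, with small buffers, without anyone learning the topology.

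Section 2 fixes notation. Section 3 states the problem and a lemma on the network. Section 4 presents the algorithms, and Section 5 proves the main results. Section 6 gives two examples and Section 7 concludes. Two auxiliary proofs are in the Appendix.

\section{Notation and Definition}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $Proj_{\X}$ for the Euclidean projection onto $\X$. Constants in $O(\cdot)$ are absolute, and $\tO(\cdot)$ also hides powers of logarithms. Throughout,
\[
k=\lceil n/b\rceil,\qquad L=\lceil c_0\ln(2nN)\rceil,
\]
where $c_0$ is a sufficiently large absolute constant.

Fix a prime $p$ with $2^{2L}\leq p\leq 2^{2L+1}$. Let $z=(z_1,\dots,z_q)$ consist of $q$ blocks in $\mathbb{F}_p^d$. A \emph{code packet} of $z$ is a pair
\[
\Big(\xi,\ \sum_{j=1}^q z_j\xi^{j-1}\Big),\qquad \xi\in\mathbb{F}_p .
\]
By polynomial interpolation, any $q$ code packets with distinct labels $\xi$ determine $z$. Agent $v$ creates a \emph{fresh} code packet by using a label $\xi\equiv v \pmod N$ that it has not yet used in the current procedure.

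\subsection{Uniform Quantization}

The quantizer with mid-value $z\in\mathbb{R}^n$ and mesh $\delta>0$ maps $w\in\mathbb{R}^n$ to $z+\delta c$. Here the \emph{index} $c=\lfloor (w-z)/\delta\rfloor\in\mathbb{Z}^n$ is computed entry by entry. Every entry of the error $w-z-\delta c$ lies in $[0,\delta)$.

\section{Distributed Optimization over Time-Varying Network}

Let $N\geq2$, and let $\X\subset\mathbb{R}^n$ be compact and convex with $0\in\X$. Agents $1,\dots,N$ solve
\begin{equation}\label{eq:prob}
\min_{x\in\X}\ f(x)=\frac1N\sum_{i=1}^N f_i(x).
\end{equation}
Let $x^*$ be a minimizer. Time runs in rounds $t=1,2,\dots$. The rounds $jB+1,\dots,(j+1)B$, for an integer $j\geq0$, form a \emph{window}.

\begin{ass}\label{ass:graph}
The communication graphs $\mathcal{G}(t)$ are undirected and have degree at most $\Delta$. Their union over each window is connected. The sequence is fixed in advance and is unknown to the agents.
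\end{ass}

\begin{ass}\label{ass:chan}
At the start of a round, each agent learns the indices of its current neighbors. It then broadcasts to them one message of $b\geq20L$ bits. The agents know the parameters of the problem and share a random string, which is independent of the graphs and the data.
\end{ass}

For a continuously differentiable $\phi$, let $V_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$.

\begin{ass}\label{ass:fun}
Each $f_i$ is convex and $G$-Lipschitz on $\X$. Agent $i$ accesses it through subgradients of norm at most $G$. A subgradient requested in round $t$ is available from round $t+\tau+1$ on. The function $\phi$ is $\sigma_\phi$-strongly convex, and $V_\phi\leq D_\phi$ on $\X\times\X$.
\end{ass}

We put $R=\sqrt{2D_\phi/\sigma_\phi}$, which bounds the diameter of $\X$.

\begin{rmk}
In \cite{LYH} the links carry doubly stochastic weights that are at least $\theta$, which implies $\Delta\leq1/\theta$. We need no weights, no Lipschitz gradient of $\phi$ and no separate convexity of $V_\phi$. We do need two-way links, the indices of the neighbors, and shared randomness.
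\end{rmk}

The shared string is used to put two structures on the network.

\emph{Meetings.} In each round, every pair of agents is marked independently with probability $1/(4\Delta)$. An agent with exactly one marked edge in $\mathcal{G}(t)$ addresses its message to the other end of that edge. Two agents \emph{meet} if they address each other. Both know this at the end of the round, and the meetings of a round form a matching. We group every $16\Delta L$ consecutive windows into a \emph{frame}.

\emph{Ranks.} Independently, the agents are ranked by a uniformly random permutation. Let $A_m$ be the set of agents of rank at most $m$, and let $\ell_m=L\lceil N/m\rceil$.

\begin{lem}\label{lem:net}
Fix $J$ frames. With probability at least $1-3JLNe^{-L}$, the following holds for each of them and for each power of two $m\leq N$. The meetings of the frame contain a spanning tree that is a union of edge-disjoint subtrees, called \emph{pieces}, such that
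\begin{enumerate}
\item[(a)] there are at most $\lceil N/\ell_m\rceil$ pieces, each with at most $3\ell_m$ edges;
\item[(b)] each piece contains a member of $A_m$, and at most $50L$ members of $A_{2m}\setminus A_m$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:net}.
\end{proof}

The trees and pieces occur only in the analysis. The agents never compute them.

\section{Summation Protocol and Mirror Descent Algorithm}

\subsection{The Transfer Rule}

At the start of a frame, agent $v$ has an integer \emph{height} $h_v\geq0$, which stays frozen during the frame. It counts the units $s_v$ that it has sent and the units $r_v$ that it has received in this frame. When $u$ and $v$ meet, one unit moves from $u$ to $v$ if and only if
\begin{equation}\label{eq:rule}
h_u-2(s_u+1)\ \geq\ h_v+2(r_v+1).
\end{equation}
At the end of the frame, $h_v$ becomes $h_v-s_v+r_v$.

The rule gives $s_v\leq h_v/2$ and $h_v+r_v\leq\max_uh_u$ at all times. Hence an agent never lacks a unit that it must send, an agent of height $0$ sends nothing, and transfers never lift an agent above the largest height at the start of the frame.

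\subsection{Summation Protocol}

Let $d=\lfloor b/(6L)\rfloor$. We cut a vector in $\mathbb{F}_p^n$ into $q=\lceil n/d\rceil\leq12Lk$ blocks in $\mathbb{F}_p^d$. A \emph{packet} is a labelled block or a dummy. Each agent keeps a buffer of packets. Its message contains its index, the addressee, $h_v,s_v,r_v$, and a uniformly random packet of its buffer, if there is one. This packet changes hands only when (\ref{eq:rule}) requires it. The block takes at most $b/2$ bits, and the rest takes at most $10L\leq b/2$ bits.

For a power of two $m$, put
\[
\ell=\ell_m,\qquad Y=4\ell+\lceil N/\ell\rceil,\qquad H=60LY,\qquad H'=30(6\ell+2).
\]
A \emph{stage of order $m<N$} starts with all heights equal to $0$ and applies (\ref{eq:rule}) in every frame. At the end of every frame, the members of $A_m$ \emph{reset} their heights to $0$. The stage has two phases. In both, a common coin is tossed just before each frame.
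\begin{itemize}
\item The \emph{service phase} has $600L(q+4L)$ frames, and the coin succeeds with probability $1/(300L)$. At each of the first $q$ successes, every member of $A_{2m}\setminus A_m$ \emph{raises} its height by $1$.
\item The \emph{flush phase} has $48\ell LH$ frames, and the coin succeeds with probability $1/(24\ell)$. At each of the first $LH$ successes, every agent outside $A_m$ raises its height by $1$.
\end{itemize}
An agent of height $H$ ignores a raise. We use three procedures.

\medskip
\noindent\textbf{Merge$(m)$.} Each member of $A_{2m}$ holds a partial sum. Run a stage of order $m$, with the service phase first. Buffers start empty, and a unit is a packet. At the $j$th service raise, an agent puts block $j$ of its partial sum into its buffer, with label $j$. At a flush raise it puts in a dummy. At a reset it adds each labelled block in its buffer to the corresponding block of its own partial sum, and empties the buffer.

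\medskip
\noindent\textbf{Spread$(m)$.} All members of $A_m$ know a vector $z$. Run a stage of order $m$, with the flush phase first. Buffers have $H$ places and start full, with fresh code packets of $z$ in $A_m$ and with dummies elsewhere. A unit is an empty place, so a packet moves from $v$ to $u$ when a unit moves from $u$ to $v$. At a raise, an agent removes a uniformly random packet from its buffer. At a reset it refills the buffer with fresh code packets. Members of $A_{2m}\setminus A_m$ decode $z$ from the packets that they remove in the service phase.

\medskip
\noindent\textbf{Relay$(m,v)$.} Agent $v\in A_m$ knows a vector $z$ and is called \emph{informed}. Buffers start empty, and a unit is a packet. Apply (\ref{eq:rule}) for $6(2NH'+mq)+1$ frames. Before each frame, every informed member of $A_m$ fills its buffer up to $H'$ packets with fresh code packets of $z$. After each frame, every uninformed member of $A_m$ empties its buffer into a private store. It becomes informed once this store holds $q$ packets.

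\begin{algorithm}[H]
\caption{Exact Summation over a Time-Varying Network}
Initialize: agent $i$ takes its input $a_i\in\mathbb{F}_p^n$ as its partial sum. Let $\mu=\max\{1,N/\sqrt q\}$. Let $m_0$ and $m_1$ be the largest powers of two not exceeding $\mu^{1/3}$ and $\mu$, respectively.\\
1: for the powers of two $m$ with $m_0\leq m<N$, in decreasing order, run Merge$(m)$;\\
2: for each $v\in A_{m_0}$ in turn, run Relay$(m_1,v)$ on the partial sum of $v$;\\
3: each member of $A_{m_1}$ adds these $m_0$ vectors and calls the result $z$;\\
4: for the powers of two $m$ with $m_1\leq m<N$, in increasing order, run Spread$(m)$ on $z$.
\end{algorithm}

\subsection{Mirror Descent with Adaptive Quantization}

Fix a horizon $T\geq2$. Let $W$ be a number of rounds in which all agents can obtain the sum of integer vectors with entries bounded by $3T\sqrt n$, with failure probability at most $T^{-2}$. Theorem \ref{thm:sum} will provide $W$. Put
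\[
M=\Big\lceil\frac{W}{\tau+1}\Big\rceil,\qquad
K=\Big\lfloor\frac{T}{W+M(\tau+1)}\Big\rfloor,\qquad
\beta=\frac GR\sqrt{1+\frac KM},\qquad
\eta=\frac\beta{\sigma_\phi},\qquad
\delta=\frac R{T\sqrt n}.
\]
If $K=0$, the agents output $0$.

\begin{algorithm}[H]
\caption{Mirror Descent with Delayed Subgradients and Adaptive Quantization (agent $i$)}
Initialize: $x_i(0)=w_i(1)=z_i(1)=\bar z(1)=0$.\\
1: for $\kappa=1,\dots,K$\\
2: \quad set $y_i(\kappa)=\beta(z_i(\kappa)-\bar z(\kappa))$ and $u_0=x_i(\kappa-1)$;\\
3: \quad for $\nu=1,\dots,M$, request $g\in\partial f_i(u_{\nu-1})$, wait for it, and compute
\[
u_\nu=\arg\min_{u\in\X}\Big\{\langle g+y_i(\kappa),u\rangle+\eta V_\phi(u,u_0)+\frac{\eta\nu}2V_\phi(u,u_{\nu-1})\Big\};
\]
4: \quad set $x_i(\kappa)=u_M$ and $\tilde x_i(\kappa)=\frac{2}{M(M+3)}\sum_{\nu=1}^M(\nu+1)u_\nu$;\\
5: \quad set $w_i(\kappa+1)=\sum_{j\leq\kappa}\tilde x_i(j)+x_i(\kappa)$, omitting the last term if $\kappa=K$;\\
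6: \quad quantize: $c_i=\lfloor(w_i(\kappa+1)-z_i(\kappa))/\delta\rfloor$ and $z_i(\kappa+1)=z_i(\kappa)+\delta c_i$;\\
7: \quad obtain $\sum_jc_j$ in $W$ rounds, and set $\bar z(\kappa+1)=\bar z(\kappa)+\frac\delta N\sum_jc_j$;\\
8: output $\hat x_i(T)=Proj_{\X}\{\bar z(K+1)/K\}$.
\end{algorithm}

One pass of the outer loop takes $W+M(\tau+1)$ rounds, so the algorithm ends within $T$ rounds. The next lemma shows that Step 7 is legitimate.

\begin{lem}\label{lem:quant}
In Algorithm 2, $\|w_i(\kappa)-z_i(\kappa)\|\leq R/T$, and all entries of $c_i$ are at most $3T\sqrt n$ in absolute value.
\end{lem}
\begin{proof}
The entries of $w_i(\kappa)-z_i(\kappa)$ lie in $[0,\delta)$, which gives the first claim. All iterates lie in $\X$, so $\|w_i(\kappa+1)-w_i(\kappa)\|\leq2R$. Hence the entries of $c_i$ are bounded by $2R/\delta+1\leq3T\sqrt n$.
\end{proof}

\begin{rmk}
The mid-value $z_i(\kappa)$ follows the state of agent $i$, as in \cite{Doan,LYH}. On a changing graph, a new neighbor does not know this mid-value. In Algorithm 2 it does not need to, because only the average of the mid-values is ever decoded.
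\end{rmk}

\section{Main Results}

\subsection{Analysis of the Summation Protocol}

For a non-decreasing function $\psi$ on the positive integers, define the potential
\[
\Phi_\psi(h)=\sum_{v=1}^N\sum_{j=1}^{h_v}\psi(j).
\]
The following lemma is the main tool. It says that the potential falls almost as if a unit had travelled along each of many paths. This holds although the edges of a path may appear in the wrong order, and although the paths may share vertices.

\begin{lem}\label{lem:cover}
Let $h$ be the heights at the start of a frame, and let $h^+$ be the heights after its transfers. Let $\mathcal P$ be a family of edge-disjoint paths in a tree of meetings of this frame. Suppose that each $P\in\mathcal P$ has at most $\lambda$ vertices and leads from an agent $a(P)$ to an agent of height $0$. Then there are sets $Z_P$ of at most $15(\lambda+|\mathcal P|)$ integers such that
\begin{equation}\label{eq:cover}
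\Phi_\psi(h)-\Phi_\psi(h^+)\ \geq\ \frac13\sum_{P\in\mathcal P}\ \sum_{\substack{1\leq j\leq h_{a(P)}\\ j\notin Z_P}}\big(\psi(j+1)-\psi(j)\big).
\end{equation}
\end{lem}

\begin{proof}
Consider a transfer that is the $s$th one sent by $u$ and the $r$th one received by $v$. We say that it \emph{covers} the integers in $[h_v+r,\,h_u-s]$. By (\ref{eq:rule}), $h_u-2s\geq h_v+2r$. Hence it covers both
\begin{equation}\label{eq:ends}
[h_u-2s,\ h_u-s]\qquad\text{and}\qquad[h_v+r,\ h_v+2r].
\end{equation}
Let $X(j)$ be the number of transfers that cover $j$. From now on, $s_v$ and $r_v$ denote the final values of the counters. The contribution of $v$ to the potential changes by at most
\[
\sum_{r=1}^{r_v}\psi(h_v+r)-\sum_{s=1}^{s_v}\psi(h_v-s+1).
\]
Summing over $v$ and grouping the terms by transfers, we obtain
\begin{equation}\label{eq:X}
\Phi_\psi(h)-\Phi_\psi(h^+)\geq\sum_{j\geq1}X(j)\big(\psi(j+1)-\psi(j)\big).
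\end{equation}

Let $n_v$ be the number of paths through $v$. Let $Z_P$ be the set of integers within distance $2n_v$ of one of
\[
h_v-2s_v,\qquad h_v,\qquad h_v+2r_v,
\]
for some $v\in P$. Two edge-disjoint paths in a tree share at most one vertex, so $\sum_{v\in P}n_v\leq\lambda+|\mathcal P|$. Therefore
\[
|Z_P|\leq\sum_{v\in P}3(4n_v+1)\leq15(\lambda+|\mathcal P|).
\]

Fix $j\geq1$, and call $P$ \emph{good} if $j\leq h_{a(P)}$ and $j\notin Z_P$. On each good path choose an edge $(u,v)$ with $h_u\geq j>h_v$. Since $j\notin Z_P$, one of three cases occurs.

\emph{Case 1: $h_u-2s_u<j$.} Put $x=h_u-j$. Since $j\notin Z_P$, we have $x>2n_u$ and $2s_u>x+2n_u$. So every integer $s\in[x/2,\,x/2+n_u]$ satisfies $1\leq s\leq s_u$ and $h_u-2s\leq j\leq h_u-s$. By (\ref{eq:ends}), at least $n_u$ transfers sent by $u$ cover $j$. At most $n_u$ paths pass through $u$. Hence at most $X(j)$ good paths fall in this case.

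\emph{Case 2: $h_v+2r_v>j$.} The same argument with $x=j-h_v$ shows that at least $n_v$ transfers received by $v$ cover $j$. Again at most $X(j)$ good paths fall in this case.

\emph{Case 3: $h_u-2s_u>j+2$ and $h_v+2r_v<j-2$.} Counters only grow, so (\ref{eq:rule}) held when $u$ and $v$ met. The resulting transfer covers $j$. The paths are edge-disjoint, so at most $X(j)$ good paths fall in this case.

Thus there are at most $3X(j)$ good paths. Together with (\ref{eq:X}), this proves (\ref{eq:cover}).
\end{proof}

Let $J$ be the total number of frames of Algorithm 1, which is deterministic. In Lemmas \ref{lem:height}--\ref{lem:relay} we fix marks and ranks for which the conclusion of Lemma \ref{lem:net} holds. The heights then depend only on the coins, and not on which packets are moved.

\begin{lem}\label{lem:height}
In a stage of order $m$, with probability at least $1-(NJ^2+2)e^{-L}$, all heights are at most $H-1$ at the end of every frame, and all $q$ service raises and all $LH$ flush raises take place.
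\end{lem}

\begin{proof}
Let $\alpha=1+1/(30Y)$, $\psi(j)=\alpha^j$ and $\Phi=\Phi_\psi$. Consider one frame, just before its coin is tossed. For each piece $\pi$ of this frame, let $M_\pi$ be the largest height in $\pi$, and put
\[
\Sigma=\sum_\pi\alpha^{M_\pi+1}.
\]

Raising the height of $v$ adds $\alpha^{h_v+1}$ to $\Phi$. By Lemma \ref{lem:net}, a service raise adds at most $50L\Sigma$, and a flush raise adds at most $4\ell\Sigma$. In both phases the expected increase is therefore at most $\Sigma/6$.

In each piece with $M_\pi\geq1$, take the path from an agent of height $M_\pi$ to a member of $A_m$. After a possible raise, this path starts at height at least $M_\pi$ and ends at height $0$. Lemma \ref{lem:cover} applies with $\lambda=3\ell+1$ and gives $|Z_P|\leq15Y$. The inner sum in (\ref{eq:cover}) is at least
\[
\alpha^{M_\pi+1}-\alpha-15Y(\alpha-1)\alpha^{M_\pi}\ \geq\ \tfrac12\alpha^{M_\pi+1}-\alpha .
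\]
The right side is negative when $M_\pi=0$, so we may sum it over all pieces. Thus the transfers lower $\Phi$ by at least $\Sigma/6-N$. Resets also lower $\Phi$.

It follows that $\E\Phi$ grows by at most $N$ per frame, so $\E\Phi\leq NJ$ throughout. A height of at least $H$ forces $\Phi\geq\alpha^{60LY}\geq e^L$. By Markov's inequality, this happens at the end of some frame with probability at most $NJ^2e^{-L}$. Otherwise no raise is ignored.

In each phase, the expected number of successes is at least twice the required number, and at least $8L$. By the Chernoff bound, the phase has too few successes with probability at most $e^{-L}$.
\end{proof}

\begin{lem}\label{lem:ms}
Fix coins for which the conclusion of Lemma \ref{lem:height} holds. Each of the following has probability at least $1-NHe^{-L}$.
\begin{enumerate}
\item[(a)] After Merge$(m)$, the partial sums of $A_m$ have the same total as those of $A_{2m}$ had before.
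\item[(b)] After Spread$(m)$, all members of $A_{2m}$ know $z$.
\end{enumerate}
\end{lem}

\begin{proof}
All transfers and buffer sizes are now fixed. Only the choices of packets are random.

(a) During the flush phase, let $\sigma_v$ be the current size of the buffer of $v$, and let $e_v$ be the expected number of labelled blocks in it. Suppose that $e_v\leq\rho\sigma_v$ for all $v\notin A_m$. This holds with $\rho=1$ at the start of the phase.

Members of $A_m$ never send. A transfer from $u\notin A_m$ moves $e_u/\sigma_u\leq\rho$ labelled blocks in expectation, and leaves $e_u(1-1/\sigma_u)\leq\rho(\sigma_u-1)$ behind. So transfers preserve the inequalities. A flush raise increases every $\sigma_v$ outside $A_m$ by one, to at most $H$, and leaves $e_v$ unchanged. So it replaces $\rho$ by $(1-1/H)\rho$.

After $LH$ raises we have $\rho\leq e^{-L}$. The expected number of labelled blocks left outside $A_m$ is then at most $NHe^{-L}$. Packets are never copied. If none is left, every block has been added exactly once.

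(b) Members of $A_m$ never send a unit, so they never receive a packet. Hence every dummy stays outside $A_m$, in a buffer of at most $H$ packets. Given the past, each flush raise removes it with probability at least $1/H$. So some dummy survives the flush phase with probability at most $NHe^{-L}$. If none survives, each member of $A_{2m}\setminus A_m$ removes $q$ code packets in the service phase. Their labels are distinct, so they determine $z$.
\end{proof}

\begin{lem}\label{lem:relay}
After Relay$(m,v)$, all members of $A_m$ are informed.
\end{lem}

\begin{proof}
No buffer ever holds more than $H'$ packets. Consider a frame that starts with an uninformed member of $A_m$. Every piece contains a member of $A_m$, and the pieces form a connected graph. So an informed member and an uninformed member lie in one piece, or in two pieces that share a vertex. They are joined by a path with at most $6\ell+1$ vertices, and their heights are $H'$ and $0$.

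Apply Lemma \ref{lem:cover} to this single path with $\psi(j)=j$. Since $|Z_P|\leq15(6\ell+2)=H'/2$, the transfers lower $\Phi_\psi$ by at least $H'/6$.

The potential starts at $0$ and stays non-negative. It rises only when a packet is created, and then by at most $H'$. Every packet ever created lies in a buffer or in a store. So at most
\[
NH'+m(q+H')\leq2NH'+mq
\]
packets are created. Hence at most $6(2NH'+mq)$ frames start with an uninformed member.
\end{proof}

\begin{thm}\label{thm:sum}
Let Assumptions \ref{ass:graph} and \ref{ass:chan} hold. Let $U\geq1$ and $0<\zeta\leq1/2$. Suppose that agent $i$ holds $a_i\in\mathbb{Z}^n$, with entries at most $U$ in absolute value. Then, with probability at least $1-\zeta$, every agent obtains $\sum_ia_i$ exactly within
\begin{equation}\label{eq:W}
W=O\Big(B\Delta\,\big(k+N^{4/3}k^{1/3}\big)\,\ln^8\frac{2nNU}{\zeta}\Big)
\end{equation}
rounds.
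\end{thm}

\begin{proof}
First suppose that the entries lie in $\{0,\dots,2^L-1\}$. Their sums are then less than $p$, so it suffices to run Algorithm 1.

\emph{Time.} Since $\ell H=O(L(\ell^2+N))$, a stage of order $m$ has
\[
O\big(Lq+L^4(N/m)^2+L^2N\big)
\]
frames. There are at most $2L$ stages. Their orders are powers of two that are at least $m_0$, and each order occurs at most twice. Step 2 has $O(m_0(LN^2/m_1+m_1q))$ frames. By the choice of $\mu$,
\[
\frac{N^2}{m_0^2}+\frac{m_0N^2}{m_1}\leq\frac{6N^2}{\mu^{2/3}}\leq6N^{4/3}q^{1/3},
\qquad
m_0m_1q\leq\mu^{4/3}q\leq q+N^{4/3}q^{1/3}.
\]
Hence $J=O(L^2q+L^4N^{4/3}q^{1/3})$. A frame has $16B\Delta L$ rounds, and $q\leq12Lk$. So Algorithm 1 takes $O(B\Delta L^6(k+N^{4/3}k^{1/3}))$ rounds, including the wait for the start of a window.

\emph{Correctness.} The numbers $J,H,H',N,L$ are all $O(L^5(N^2+n))$. They are therefore at most $e^{L/20}$ when $c_0$ is large. In particular, heights fit in the messages, and no agent runs out of labels. The failure probabilities in Lemmas \ref{lem:net}, \ref{lem:height} and \ref{lem:ms}, summed over all stages, total at most $1/4$.

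If no failure occurs, then after Step 1 the partial sums of $A_{m_0}$ add up to $\sum_ia_i$. By Lemma \ref{lem:relay}, all of $A_{m_1}$ know this sum after Step 3. After Step 4 every agent knows it.

\emph{General inputs.} Add $\lceil U\rceil$ to all entries and write them in base $2^L$, using $D=O(\ln(2U))$ digits. For each digit, run Algorithm 1 independently $\lceil8\ln(D/\zeta)\rceil$ times, and let each agent keep its most frequent result. By Hoeffding's inequality, more than half of these runs succeed, except with probability $\zeta/D$. This gives (\ref{eq:W}).
\end{proof}

\begin{rmk}
A mixing iteration moves every coordinate through the network by diffusion, and pays the mixing time for each message of a vector. In Algorithm 1 the cost of diffusion is paid once per procedure, to build up the heights and to flush the buffers. The blocks themselves flow at a rate that depends on $N$ only through $L$.
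\end{rmk}

\subsection{Convergence Analysis}

The inner loop of Algorithm 2 satisfies the following inequality of the type used in \cite{LLZ}.

\begin{lem}\label{lem:inner}
For every $i$ and $\kappa$, with $\omega=1+\frac2{M(M+3)}\leq2$,
\begin{align*}
&f_i(\tilde x_i(\kappa))-f_i(x^*)+\langle y_i(\kappa),\tilde x_i(\kappa)-x^*\rangle+\frac\beta2\|\tilde x_i(\kappa)-x_i(\kappa-1)\|^2\\
&\qquad\leq\omega\eta\big[V_\phi(x^*,x_i(\kappa-1))-V_\phi(x^*,x_i(\kappa))\big]+\frac{16G^2}{\beta M}.
\end{align*}
\end{lem}
\begin{proof}
See Appendix \ref{app:inner}.
\end{proof}

\begin{thm}\label{thm:opt}
Let Assumptions \ref{ass:graph}--\ref{ass:fun} hold. For every $T\geq2$ and every agent $l$, the output of Algorithm 2 satisfies
\begin{equation}\label{eq:rate}
\E f(\hat x_l(T))-f(x^*)=O\left(GR\sqrt{\frac{\tau+1}T}+GR\,\frac{B\Delta\,(k+N^{4/3}k^{1/3})\ln^8(2nNT)}{T}\right).
\end{equation}
\end{thm}

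\begin{proof}
Take $W$ from Theorem \ref{thm:sum} with $U=3T\sqrt n$ and $\zeta=T^{-2}$. The error never exceeds $GR$. If $K=0$, then $T<2W+\tau+1$ and the claim is trivial, so let $K\geq1$. By Lemma \ref{lem:quant}, some summation fails with probability at most $1/T$. This contributes at most $GR/T$ to the expectation. Suppose now that all summations succeed.

Bold letters denote $N$-tuples of vectors, with the inner product $\langle\mathbf u,\mathbf v\rangle=\frac1N\sum_i\langle u_i,v_i\rangle$. Let $\Pi$ be the orthogonal projection that subtracts the average over the agents. Put $\mathbf S(\kappa)=\Pi\sum_{j\leq\kappa}\tilde{\mathbf x}(j)$. By Lemma \ref{lem:quant},
\[
\mathbf y(\kappa)=\beta\big(\mathbf S(\kappa-1)+\Pi\mathbf x(\kappa-1)+\Pi\mathbf e(\kappa)\big),\qquad\|\mathbf e(\kappa)\|\leq R/T.
\]
Moreover,
\begin{align*}
2\langle\mathbf S(\kappa-1),\Pi\tilde{\mathbf x}(\kappa)\rangle&=\|\mathbf S(\kappa)\|^2-\|\mathbf S(\kappa-1)\|^2-\|\Pi\tilde{\mathbf x}(\kappa)\|^2,\\
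2\langle\Pi\mathbf x(\kappa-1),\Pi\tilde{\mathbf x}(\kappa)\rangle&\geq\|\Pi\tilde{\mathbf x}(\kappa)\|^2-\|\tilde{\mathbf x}(\kappa)-\mathbf x(\kappa-1)\|^2.
\end{align*}
Since $\sum_iy_i(\kappa)=0$, it follows that
\begin{align*}
&\frac1N\sum_i\langle y_i(\kappa),\tilde x_i(\kappa)-x^*\rangle+\frac\beta2\|\tilde{\mathbf x}(\kappa)-\mathbf x(\kappa-1)\|^2\\
&\qquad\geq\frac\beta2\big(\|\mathbf S(\kappa)\|^2-\|\mathbf S(\kappa-1)\|^2\big)-\frac{\beta R^2}T .
\end{align*}
Average Lemma \ref{lem:inner} over $i$, insert this inequality and sum over $\kappa$. Using $\omega\eta D_\phi\leq\beta R^2$ and $K\leq T$, we get
\begin{equation}\label{eq:sum}
\sum_{\kappa=1}^K\Big(\frac1N\sum_if_i(\tilde x_i(\kappa))-f(x^*)\Big)+\frac\beta2\|\mathbf S(K)\|^2\leq2\beta R^2+\frac{16G^2K}{\beta M}.
\end{equation}

Let $\bar x=\frac1{NK}\sum_{i,\kappa}\tilde x_i(\kappa)\in\X$. By convexity and the Lipschitz property,
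\[
Kf(\bar x)\leq\sum_{\kappa=1}^K\frac1N\sum_if_i(\tilde x_i(\kappa))+G\|\mathbf S(K)\|.
\]
Also $G\|\mathbf S(K)\|\leq\frac\beta2\|\mathbf S(K)\|^2+\frac{G^2}{2\beta}$. With (\ref{eq:sum}) and the value of $\beta$, this gives
\[
f(\bar x)-f(x^*)\leq\frac1K\Big(2\beta R^2+\frac{16G^2}\beta\Big(1+\frac KM\Big)\Big)\leq18GR\Big(\frac1K+\frac1{\sqrt{KM}}\Big).
\]
Lemma \ref{lem:quant} gives $\|\hat x_l(T)-\bar x\|\leq R/T$. Finally, $K\geq1$ implies
\[
\frac1K\leq\frac{2(2W+\tau+1)}T,\qquad KM\geq\frac T{4(\tau+1)},\qquad \tau+1\leq T .
\]
These bounds prove (\ref{eq:rate}).
\end{proof}

\begin{rmk}
In \cite[Theorem 1]{LYH}, the average stepsize is multiplied by a term of order $\tau N^4B/\theta$. In (\ref{eq:rate}), the $1/\sqrt T$ term is the usual rate of centralized mirror descent with delay $\tau$. The method of \cite{Kovalev} also has a $1/T$ communication term. With $k$ messages per vector, its coefficient is $\chi k$, and $\chi$ is of order $N^2$ already on a path with the usual weights. Theorem \ref{thm:sum} applies equally to any other method that communicates only through averages.
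\end{rmk}

\subsection{Optimality}

The following bounds hold for all algorithms, including randomized ones.

\begin{thm}\label{thm:low}
Let $\Delta\geq2$. There is a graph sequence satisfying Assumption \ref{ass:graph} on which the following hold.
\begin{enumerate}
\item[(a)] Giving every agent the sum of vectors in $\{0,1\}^n$, with probability at least $3/4$, takes at least $B\max\{N-1,k\}$ rounds.
\item[(b)] If $T<\max\{\tau+1,\ B\lfloor N/2\rfloor,\ Bk\}$, then every algorithm has $\E f(\hat x_N(T))-f(x^*)\geq GR/32$ on some problem satisfying Assumption \ref{ass:fun}.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\mathcal G(t)$ be the path $1,2,\dots,N$ in the last round of each window, and let it be empty otherwise. Information moves one edge per window. Before round $Bk$, agent $N$ receives at most $(k-1)b\leq n-1$ bits. We draw the data at random and fix the random choices of the algorithm.

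(a) Let $a_1$ be uniform on $\{0,1\}^n$, and let the other inputs be $0$. Before round $B\max\{N-1,k\}$, the output of agent $N$ takes at most $2^{n-1}$ values. It is then correct with probability at most $1/2$.

(b) Let $\X$ be the Euclidean ball of radius $R/2$, let $\phi=\frac12\|\cdot\|^2$, and let $a$ be uniform on $\X$. Put $f_i(x)=G\|x-a\|$ for $i\leq\lceil N/2\rceil$, and $f_i=0$ otherwise. Then $f(x)-f(x^*)\geq\frac G2\|x-a\|$.

If $T\leq\tau$ or $T<B\lfloor N/2\rfloor$, the output of agent $N$ does not depend on $a$. If $T<Bk$, it takes at most $2^{n-1}$ values. A ball of radius $R/8$ contains $a$ with probability at most $4^{-n}$. In all cases, therefore, $\|\hat x_N(T)-a\|\geq R/8$ with probability at least $1/2$.
\end{proof}

\begin{cor}\label{cor:opt}
Let $\Delta\geq2$ be fixed and let $k\geq N^2$. Up to logarithmic factors, the worst-case time of exact summation is $Bk$. For each fixed $\epsilon<1/32$, the worst-case time to solve (\ref{eq:prob}) with expected error $\epsilon GR$ is $\tau+Bk$, again up to logarithmic factors.
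\end{cor}
\begin{proof}
Here $N^{4/3}k^{1/3}\leq k$. Compare Theorems \ref{thm:sum} and \ref{thm:opt} with Theorem \ref{thm:low}.
\end{proof}

\section{Examples}

We take $B$ and $\Delta$ constant in this section. The examples are analytic, and we have not optimized constants or logarithms.

\subsection{Distributed Estimation}

Consider the estimation problem
\[
\min_{x\in[-1,1]^n}\ \frac1N\sum_{i=1}^N\|x-a_i\|^2,\qquad a_i\in[-1,1]^n,
\]
which is the equal-weight case of the test problem in \cite{LYH}. Its solution is the average of the $a_i$. Quantize each $a_i$ with mid-value $0$ and mesh $\epsilon/\sqrt n$, and sum the indices once. Every agent then knows the solution within distance $\epsilon$. The table gives the number of rounds, without logarithmic factors.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $k=1$ & $k=N$ & $k=N^2$\\
\midrule
Quantized mixing \cite{NOOT} & $N^2$ & $N^3$ & $N^4$\\
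Theorem \ref{thm:sum} & $N^{4/3}$ & $N^{5/3}$ & $N^2$\\
Lower bound for summation & $N$ & $N$ & $N^2$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{All-to-All Exchange}

Suppose that each agent has a token of $O(\log N)$ bits, that $b=\Theta(\log N)$, and that every agent must learn all tokens. Take $n=N$, and let $a_i$ contain the token of agent $i$ in entry $i$ and zeros elsewhere. Theorem \ref{thm:sum} completes the exchange in $\tO(N^{5/3})$ rounds. With this message size, the methods of \cite{KLO,HK} take $N^2$ rounds up to logarithms. They work in a harsher model, however, with unbounded degrees and without knowledge of the current neighbors.

\section{Conclusion}

An unknown time-varying network of bounded degree can average long vectors at the data rate of a single link, up to logarithms. Consequently, in high dimension, the convergence of quantized mirror descent with delayed subgradients need not depend polynomially on the number of agents. Several questions remain. For $k<N^2$, our bounds on the time of summation leave a gap between $N+k$ and $N^{4/3}k^{1/3}$. We have proved optimality of (\ref{eq:rate}) only at fixed accuracy. We also do not treat one-way links or messages shorter than $\log(nN)$ bits.

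\section{Appendix}

\subsection{Proof of Lemma \ref{lem:net}}\label{app:net}

\emph{Connectivity.} An edge of $\mathcal G(t)$ is a meeting if it is marked and none of the fewer than $2\Delta$ adjacent edges is marked. This has probability at least $1/(8\Delta)$.

Suppose that the meetings so far in a frame form $g\geq2$ components. In the next window, each component has an edge leaving it. So it has a meeting leaving it with probability at least $1/(8\Delta)$. The number of components drops by at least half the number of components with such a meeting. Hence the new number $g'$ satisfies
\[
\E[g'-1]\leq\Big(1-\frac1{16\Delta}\Big)(g-1).
\]
After $16\Delta L$ windows, the meetings are disconnected with probability at most $Ne^{-L}$. If they are connected, choose a spanning tree as a function of the marks alone.

\emph{Pieces.} Write $\ell=\ell_m$ and root the tree. While it has more than $3\ell$ edges, take a deepest vertex with at least $\ell$ edges below it. Each branch below this vertex has at most $\ell$ edges. So some union of these branches has between $\ell$ and $2\ell$ edges. Remove this union as a piece, keeping the vertex. What finally remains is the last piece. Either every piece has between $\ell$ and $3\ell$ edges, or the whole tree is the only piece. This proves (a).

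\emph{Ranks.} The ranks are independent of the pieces. A piece with at least $\ell$ edges misses $A_m$ with probability at most $(1-m/N)^\ell\leq e^{-L}$, and the whole tree never misses $A_m$.

A piece has at most $4\ell$ vertices, and $\ell m/N\leq2L$. So it contains at least $50L$ members of $A_{2m}\setminus A_m$ with probability at most
\[
\binom{4\ell}{50L}\Big(\frac mN\Big)^{50L}\leq\Big(\frac{8e}{50}\Big)^{50L}\leq e^{-L}.
\]
A union bound over $J$ frames, at most $L$ values of $m$ and at most $N$ pieces completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:inner}}\label{app:inner}

Write $V=V_\phi$, $y=y_i(\kappa)$ and $d_\nu=\|u_\nu-u_{\nu-1}\|$. The optimality condition for $u_\nu$ and the three-point identity for Bregman divergences give
\begin{align*}
&\langle g+y,u_\nu-x^*\rangle+\eta V(u_\nu,u_0)+\frac{\eta\nu}2V(u_\nu,u_{\nu-1})\\
&\qquad\leq\eta V(x^*,u_0)+\frac{\eta\nu}2V(x^*,u_{\nu-1})-\frac{\eta(\nu+2)}2V(x^*,u_\nu).
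\end{align*}
Since $g\in\partial f_i(u_{\nu-1})$, we have $f_i(u_\nu)-f_i(x^*)\leq\langle g,u_\nu-x^*\rangle+2Gd_\nu$. By strong convexity,
\[
2Gd_\nu-\frac{\eta\nu}2V(u_\nu,u_{\nu-1})\leq2Gd_\nu-\frac{\beta\nu}4d_\nu^2\leq\frac{4G^2}{\beta\nu}.
\]
Therefore
\begin{align*}
&f_i(u_\nu)-f_i(x^*)+\langle y,u_\nu-x^*\rangle+\frac\beta2\|u_\nu-u_0\|^2\\
&\qquad\leq\eta V(x^*,u_0)+\frac{\eta\nu}2V(x^*,u_{\nu-1})-\frac{\eta(\nu+2)}2V(x^*,u_\nu)+\frac{4G^2}{\beta\nu}.
\end{align*}
Multiply by $\nu+1$ and sum over $\nu=1,\dots,M$. The weights add up to $S=M(M+3)/2$. The right side telescopes and is at most
\[
\eta(S+1)\big[V(x^*,u_0)-V(x^*,u_M)\big]+\frac{8G^2M}\beta .
\]
Divide by $S$ and apply Jensen's inequality to the left side, which is convex in $u_\nu$. Since $8M/S\leq16/M$, the lemma follows. \qed

\end{document}
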